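# Duality Gaps of Augmented Lagrangians for Analytic Semi-infinite Programming Problems Have Only Four Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the duality gap $\Delta_N$ of a nonconvex semi-infinite program when the augmenting function has a valley at 0 and the multipliers have at most $N$ atoms. The objective is inf-compact and each constraint function is bounded below. The data are continuous and definable in a polynomially bounded o-minimal structure with real powers, which includes all real analytic data on compact boxes. Without any constraint qualification, we prove that either $\Delta_N$ is eventually zero, or one of $\log\log(1/\Delta_N)$, $\log(1/\Delta_N)$ and $1/\Delta_N$ lies between two positive powers of $N$. For constraints of finite rank, for instance those polynomial in the decision variable or in the index, the two intermediate rates have exact rational exponents. Under the extended Mangasarian–Fromovitz constraint qualification and a growth condition on the augmenting function, either an augmented Lagrange multiplier exists or $\Delta_N\ge\exp(-e^{CN})$ for all $N\ge1$. This bound is sharp up to the constant $C$.

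**Keywords** Semi-infinite programming · Augmented Lagrange multiplier · Duality gap · Optimal discretization · O-minimal structure

**Mathematics Subject Classification** 90C34 · 90C26 · 90C46 · 03C64

## 1 Introduction

Many methods for a semi-infinite programming problem (SIP) retain only finitely many of its constraints. For a convex problem in $n$ variables with a compact index set and a Slater point, $n$ well chosen constraints give the exact optimal value [1]. For a nonconvex problem, no finite number need suffice.

Augmented Lagrangian duality meets the same difficulty. Rückmann and Shapiro [2] studied finitely supported multipliers for convex augmenting functions. Burachik, Yang and Zhou [3] allowed nonconvex augmenting functions with a valley at 0. Their existence theorems assume that a given discretization already solves the problem, or that the data satisfy a generalized representation condition. They asked whether the existence of a multiplier makes (SIP) equivalent to a discretized problem. Dolgopolik [4] reduced the existence of multipliers to local conditions and a global nondegeneracy condition.

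These results do not describe what finitely supported multipliers can achieve when the sufficient conditions fail. We measure this by the gap $\Delta_N$ between the optimal value and the best dual bound obtainable with $N$ atoms. It equals the error of the best $N$-point discretization (Lemma 2.1). Polynomial upper bounds on discretization errors were given by Still [5] for grids, and by Turan, Jäschke and Kannan [6] for optimally chosen points. Bigi and Tomassini [7] combine adaptive discretization with exact penalties to compute stationary points.

We determine the possible orders of $\Delta_N$ under Assumption 2.1, which covers every feasible problem with real analytic data on compact boxes. No convexity, uniqueness or second-order condition is imposed. Theorem 3.1 shows that, for some $c,C>0$ and all large $N$, exactly one of the following holds:

- (I) $\Delta_N=0$;
- (II) $\exp(-e^{CN})\le\Delta_N\le\exp(-e^{N^c})$;
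- (III) $\exp(-N^C)\le\Delta_N\le\exp(-N^c)$;
- (IV) $N^{-C}\le\Delta_N\le N^{-c}$.

All four cases occur. Under a constraint qualification and the growth condition of [3], case (I) is equivalent to the existence of an augmented Lagrange multiplier (Corollary 3.1). For constraints of finite rank, Theorem 4.1 sharpens (III) and (II) to

$$\Delta_N=\exp\big(-N^{1/\beta+o(1)}\big),\qquad \Delta_N=\exp\big(-\exp(N^{1/\gamma+o(1)})\big),$$

with rational $\beta>0$ and $\gamma\ge1$. Every positive rational $\beta$ occurs.

Related scales are known in tame geometry. Polylogarithmic numbers of charts appear in [8], doubly logarithmic numbers in [9], and doubly exponential Ramsey bounds in [10]. Finite transversals of definable families are studied in [11]. Our proof of Theorem 3.1 uses Matoušek's $(p,q)$-theorem [12] and the valuation inequality of Wilkie and van den Dries [13]. Its main step, Lemma 3.3, takes the place of linearization, which is unavailable for analytic constraints. For Theorem 4.1 we use Baur's separated bases [14] and the idea of tropicalizing real sets [15, 16].

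Section 2 collects preliminary results. Section 3 establishes the four rates, Section 4 determines the exponents, and Section 5 concludes.

## 2 Preliminaries

Consider the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x,\omega)\le0,\ \ \omega\in\Omega, \tag{SIP}$$

with optimal value $v$. For a finite set $\Gamma\subset\Omega$, the problem $(P^\Gamma)$ keeps only the constraints indexed by $\Gamma$.

*Definable* means definable in a fixed polynomially bounded o-minimal expansion of the real field that contains all real power functions. See [17] for o-minimality. By Miller [18], there is such a structure containing all semialgebraic sets and all restrictions of analytic functions to compact boxes. We often use that a positive definable function of $\varepsilon$ lies between $\varepsilon^C$ and $\varepsilon^{-C}$ for small $\varepsilon>0$. Positive constants $c,C$ may change from line to line.

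**Assumption 2.1** The sets $X\subset\mathbb R^n$ and $\Omega\subset\mathbb R^m$ are definable, and $X$ is closed. The functions $f$ and $g$ are definable and continuous. The sublevel sets of $f$ on $X$ are compact, each $g(\cdot,\omega)$ is bounded below on $X$, and (SIP) is feasible.

This assumption is in force throughout.

For each finite $\Gamma$, let $\sigma:\mathbb R^\Gamma\to\mathbb R_+$ have a *valley at 0*. We use only that $\sigma(0)=0$ and $c_\rho:=\inf_{\|y\|_1\ge\rho}\sigma(y)>0$ for all $\rho>0$. We say that the *growth condition* holds if each $\sigma$ satisfies $\sigma(y)\ge c\|y\|_1^p$ near 0 for some $p\in(0,1]$.

**Definition 2.1** For $\lambda:\Omega\to\mathbb R$ with finite support $\Gamma$, and for $r>0$, let

$$\mathcal L(x,\lambda,r):=f(x)+\inf\{-\langle\lambda,y\rangle+r\sigma(y):\ y\in\mathbb R^\Gamma,\ g(x,\omega)+y(\omega)\le0\ \ (\omega\in\Gamma)\}.$$

We call $\lambda$ an *augmented Lagrange multiplier* if $\inf_X\mathcal L(\cdot,\lambda,r)=v$ for some $r$. We set

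$$\Delta_N:=v-\sup\{\inf\nolimits_X\mathcal L(\cdot,\lambda,r):\ |\operatorname{supp}\lambda|\le N,\ r>0\}.$$

For $X=\mathbb R^n$ this is the notion of multiplier in [3], by formula (4) and Lemma 2.1 of that paper.

### 2.1 Discretizations and Duality Gaps

Put

$$X_\varepsilon:=\{x\in X:f(x)\le v-\varepsilon\},\qquad S_\omega:=\{x\in X:g(x,\omega)>0\}.$$

Let $\tau(\varepsilon)$ be the least number of sets $S_\omega$ that cover $X_\varepsilon$. It is finite by compactness. We write $L:=\log(1/\varepsilon)$.

**Lemma 2.1** *For every finite $\Gamma$, the supremum of $\inf_X\mathcal L(\cdot,\lambda,r)$ over $r>0$ and all $\lambda$ with support $\Gamma$ equals $\operatorname{val}(P^\Gamma)$. Hence*

$$\Delta_N<\varepsilon\iff\tau(\varepsilon)\le N. \tag{1}$$

*Proof* Taking $y=0$ at feasible points of $(P^\Gamma)$ gives one inequality. Let $\alpha<\operatorname{val}(P^\Gamma)$. On the compact set $\{f\le\alpha\}$ we have $\max_\Gamma g\ge\rho$ for some $\rho>0$. If $\lambda$ equals $\eta>0$ on $\Gamma$, then

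$$\inf\nolimits_X\mathcal L(\cdot,\lambda,r)\ge\min\{\alpha,\ \min f+rc_\rho\}+\eta\sum_{\omega\in\Gamma}\inf g(\cdot,\omega).$$

Let $r\to\infty$ and $\eta\to0$. Finally, $\operatorname{val}(P^\Gamma)>v-\varepsilon$ exactly when the sets $S_\omega$, $\omega\in\Gamma$, cover $X_\varepsilon$. □

*Remark 2.1* Thus the support of a multiplier gives a discretization with value $v$, which answers the question of [3] for optimal values. Solution sets can differ. Take $X=[-1,1]^2$, $\Omega=[-1,1]$, $f=x_2$ and $g=2\omega x_1-\omega^2-x_2$. The origin is the only solution and $\Gamma=\{0\}$ is exact, but every $(P^\Gamma)$ has feasible points $(x_1,0)$ with $x_1\ne0$.

We say that the *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) holds in the following situation. The set $X$ is convex, $\Omega$ is compact, $f$ is locally Lipschitz and $\nabla_xg$ is continuous. Moreover, for each solution $x^*$ there is $\hat x\in X$ such that $\nabla_xg(x^*,\omega)^\top(\hat x-x^*)<0$ whenever $g(x^*,\omega)=0$.

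**Proposition 2.1** *Assume EMFCQ and the growth condition. An augmented Lagrange multiplier exists if and only if $\Delta_N=0$ for some $N$.*

*Proof* Necessity is clear. Write $h_\Gamma:=\max_{\omega\in\Gamma}g^+(\cdot,\omega)$. By compactness of $\Omega$, for $x$ near a solution $x^*$ and small $t\ge0$,

$$g(x+t(\hat x-x),\omega)\le\max\{g(x,\omega)-ct,\,0\}\qquad(\omega\in\Omega).$$

Take $t=h_\Gamma(x)/c$. This gives an open neighborhood $U$ of the solution set and a constant $\kappa$, both independent of $\Gamma$, such that $f+\kappa h_\Gamma\ge\operatorname{val}(P^\Gamma)$ on $U$.

If $\Delta_N=0$, a convergent maximizing sequence in $\Omega^N$ yields $\Gamma$ with $f+\kappa h_\Gamma\ge v$ on $U$. The compact set $\{f\le v\}\setminus U$ has no feasible point. After adding finitely many indices and increasing $\kappa$, the inequality therefore holds on $X$.

Let $\lambda=1$ on $\Gamma$. Every admissible $y$ has $\|y\|_1\ge h_\Gamma(x)$. Fix a small $\rho>0$. If $\|y\|_1\le\rho$, then $-\langle\lambda,y\rangle+r\sigma(y)\ge(rc-1)\|y\|_1$. Otherwise this expression is at least $\sum_\Gamma\inf g(\cdot,\omega)+rc_\rho$. Hence $\mathcal L(\cdot,\lambda,r)\ge v$ for large $r$. □

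### 2.2 Covering Properties of Definable Families

Definable families have polynomially bounded shatter functions [17, Chap. 5]. The theorem of [12] therefore has the following special case.

**Lemma 2.2** *For every definable family of sets there are $q$ and $C$ with the following property. If any $q$ points of a finite set, not necessarily distinct, lie in a common member, then $C$ members cover that set. The same constants serve all subfamilies obtained by fixing some parameters.*

**Lemma 2.3** *For every definable family of subsets of $\mathbb R^d$ there is $C$ with the following property. Let $z_i>0$, $\rho_i>1$ and $k>CN$. If $N$ members cover the box $\prod[z_i,z_i\rho_i^{k+1}]$, then one of them contains $\prod[a_i,a_i\rho_i]$ for some point $a$ of that box.*

*Proof* The boundaries of the members are null sets. Choose $z'\in\prod[z_i,z_i\rho_i]$ so that the grid with coordinates $z_i'\rho_i^j$, $0\le j\le k$, has no vertex on them.

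Suppose that a closed cell meets one of the boundaries. A face of least dimension meeting it has positive dimension, and contains a whole connected component of the intersection of that boundary with the flat spanned by the face. There are $O(k^{d-1})$ such flats, each with boundedly many components. So some cell among the $k^d$ meets no boundary. Being connected, it lies in one member. □

Let $F$ be a finite list of definable functions of $(\varepsilon,x)$. A definable family $Y_\varepsilon$ is *$F$-regular* if, for small $\varepsilon$, the set $Y_\varepsilon$ is compact and the functions in $F$ are continuous on it and have locally constant signs on it.

**Lemma 2.4** *Let $A_\varepsilon$ be a definable family of compact sets. Assign a number $C(Y)$ to each $F$-regular family $Y_\varepsilon\subset A_\varepsilon$. Then the open $\varepsilon^{C(Y)}$-neighborhoods of finitely many such families cover $A_\varepsilon$ for all small $\varepsilon$.*

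*Proof* Use induction on $\dim A_\varepsilon$. By cell decomposition, the functions and their signs are continuous on $A_\varepsilon$ outside a compact definable subset of smaller dimension. Cover that subset by the induction hypothesis. What remains is $F$-regular. □

### 2.3 Orders of Magnitude

A *model* is an elementary extension of our structure. The definable closure $K\langle a\rangle$ of a model $K$ and a tuple $a$ is again a model. Two tuples have the same *type* over $K$ if they satisfy the same formulas with parameters in $K$. The type of a single element is determined by its cut in $K$.

In arguments about models, $\varepsilon$ is a positive infinitesimal and all models contain $K_0:=\mathbb R\langle\varepsilon\rangle$. A formula with real parameters holds for this $\varepsilon$ if and only if it holds for all small real $\varepsilon>0$.

Write $a\prec b$ if $a/b$ is infinitesimal, $a\asymp b$ if $a/b$ and $b/a$ are finite, and $a\sim b$ if $a-b\prec b$. Let $\nu(a)$ be the $\asymp$-class of $a\ne0$. These values form an ordered real vector space $V(K)$, with

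$$\nu(ab)=\nu(a)+\nu(b),\qquad\nu(|a|^\alpha)=\alpha\nu(a),$$

and $\nu(a)>0$ for infinite $a$. If $a\asymp b$, then $a\sim cb$ for a real $c\neq0$. The valuation inequality [13, Sect. 5] gives:

**(V1)** $\dim V(K\langle a_1,\dots,a_k\rangle)/V(K)\le k$.

Call a positive tuple $t=(t_1,\dots,t_d)$ *free* over $K$ if its values are linearly independent modulo $V(K)$. For such a tuple we have two consequences.

**(V2)** *Every nonzero element of $K\langle t\rangle$ is $\sim bt^\alpha$ for some $b\in K$ and $\alpha\in\mathbb R^d$. Among positive tuples, the type of $t$ over $K$ is determined by the inequalities $t^\alpha>b$ that it satisfies.*

The first assertion follows from (V1). It shows that these inequalities determine the cut of each $t_i$ over $K\langle t_1,\dots,t_{i-1}\rangle$, which gives the second.

**(V3)** *If $y\notin K$ and $V(K\langle y\rangle)=V(K)$, then no element of $K\langle t\rangle$ has the type of $y$ over $K$.*

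Indeed, if $y'$ were such an element, then by exchange $K\langle t\rangle$ would be generated over $K\langle y'\rangle$ by $d-1$ elements. This contradicts (V1).

For positive values write $\gamma\ll\gamma'$ if $j\gamma<\gamma'$ for all $j\in\mathbb N$. The *class* of an infinite element is the archimedean class of its value. A finite-dimensional ordered real vector space has as many classes as its dimension. Let $V(K)$ be finite-dimensional. A *scale* of $K\langle x\rangle$ over $K$ is an increasing tuple $z$ of positive infinite elements, one from each class of $K\langle x\rangle$ that does not occur in $K$. Its values form a basis of $V(K\langle x\rangle)/V(K)$. By (V2), its type over $K$ depends only on the position of its classes among those of $K$.

## 3 The Four Rates of the Duality Gap

We may assume $\tau(\varepsilon)\ge1$ for small $\varepsilon$, since otherwise $\Delta_0=0$. Consider three hypotheses, with lower limits as $\varepsilon\to0$:

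$$(H_1)\ \ \liminf\frac{\log\tau}{L}=0,\qquad (H_2)\ \ \liminf\frac{\log\tau}{\log L}=0,\qquad (H_3)\ \ \liminf\frac{\tau}{\log L}=0 .$$

We shall show that under $(H_\ell)$, points that are close in a suitable sense violate a common constraint. Fix $\ell\in\{1,2,3\}$ and $q\in\mathbb N$, and put

$$\theta_1(a):=\log(3+|a|),\qquad\theta_2(a):=\log\log(3+|a|),\qquad\theta_3(a):=0.$$

**Definition 3.1** Two numbers $a,b$ are *$c$-close* if they have the same sign and $|\theta_\ell(a)-\theta_\ell(b)|\le c$. For fixed real $c>0$ this relation is definable. A tuple of points $\bar x=(x^1,\dots,x^q)$ is *homogeneous* over $K$ if $F(x^1),\dots,F(x^q)$ are pairwise $c$-close for every $K$-definable function $F$ and every real $c>0$.

Equality of all signs means that the $x^j$ have the same type over $K$. In that case let $\iota_j:K\langle x^1\rangle\to K\langle x^j\rangle$ be the isomorphism over $K$ sending $x^1$ to $x^j$.

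**Lemma 3.1** *Let $K$ be finitely generated, let the $x^j$ have the same type over $K$, and let $z$ be a scale of $K\langle x^1\rangle$ over $K$. Then $\bar x$ is homogeneous if and only if, for all $i,j$,*

$$\iota_jz_i\sim z_i\quad(\ell=1),\qquad|\nu(\iota_jz_i)-\nu(z_i)|\ll\nu(z_i)\quad(\ell=2).$$

*For $\ell=3$ there is no condition.*

*Proof* Necessity follows by taking for $F$ the function that defines $z_i$. Conversely, let $a\in K\langle x^1\rangle$. If $a$ is finite, then $a$ and $\iota_ja$ have the same standard part. Otherwise $a\sim bz^\alpha$ and $\iota_ja\sim b(\iota_jz)^\alpha$ with $b\in K$. The classes involved are distinct, so the class of $a$ is at least that of each $z_i$ with $\alpha_i\ne0$. Hence the condition passes from $z$ to $a$. □

**Lemma 3.2** *Assume $(H_\ell)$. Let $\bar x$ be homogeneous over a finitely generated model $K$, and let $z$ be a scale of $K\langle x^1\rangle$ over $K$, of length $d$. There is a finitely generated model $K'\supset K$ such that:*

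*(a) $K'\langle z\rangle=K\langle z,t\rangle$ for a tuple $t$ free over $K\langle\bar x\rangle$;*

*(b) $\bar x$ is homogeneous over $K'$, and $K'\langle x^1\rangle$ has a scale of length $d$ over $K'$ that generates $K'\langle z\rangle$;*

*(c) if $\Psi$ is $K$-definable and $\Psi(z)\in X_\varepsilon$, then $\Psi(z)\in S_\omega$ for some index $\omega$ with coordinates in $K'$.*

*Proof* If $d=0$, take $K'=K$. Otherwise put $E:=K\langle\bar x\rangle$.

*Step I: construction of $K'$.* For $\ell=1$, adjoin positive infinite elements $r_1,\dots,r_d,s_1,\dots,s_d$ whose classes increase in this order and lie below all classes of $E$. Put

$$a_i:=z_i/(1+1/s_i),\qquad\rho_i:=1+1/r_i.$$

For $\ell=2$, adjoin positive infinite $r_i,s_i$ with $\nu(s_i)\ll\nu(r_i)\ll\nu(z_i)$, both above all classes of $E$ that are below the class of $z_i$. Put

$$a_i:=z_i/s_i,\qquad\rho_i:=r_i.$$

In both cases let $K':=K\langle a,r\rangle$. Then (a) holds with $t=(r,s)$, the tuple $s$ is a scale as required in (b), and $z\in\prod[a_i,a_i\rho_i]$.

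Define $s^j$ from $\iota_jz$ and $a$ in the same way that $s$ is obtained from $z$ and $a$. Since $\iota_jz_i/z_i\in E$, Lemma 3.1 gives $s_i^j\sim s_i$ for $\ell=1$, and $|\nu(s_i^j)-\nu(s_i)|\ll\nu(s_i)$ for $\ell=2$. As $\iota_j$ preserves classes, (V2) extends it to an isomorphism with $(r,s)\mapsto(r,s^j)$. This extension fixes $K'$. Lemma 3.1 now gives homogeneity over $K'$.

For $\ell=3$, the classes of $K$ divide the remaining classes into gaps. For each gap $G$ containing the class of some $z_i$, adjoin positive infinite elements $a_G^-,a_G^+$ with classes in $G$, respectively below and above all classes of $E$ in $G$. Put $K':=K\langle a^\pm\rangle$. Each $\iota_j$ preserves the gaps, so by (V2) it extends to fix $a^\pm$. Thus (a) and (b) hold, with scale $z$.

*Step II: a convenient embedding.* Work in a sufficiently saturated nonstandard extension ${}^*\mathbb R$. All positive infinitesimals have the same type in our structure. By $(H_\ell)$ we can therefore choose $\varepsilon\in{}^*\mathbb R$ and a hyperinteger $k\succ\tau(\varepsilon)$ with

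$$\log k\prec L\ \ (\ell=1),\qquad\log k\prec\log L\ \ (\ell=2),\qquad k\prec\log L\ \ (\ell=3).$$

Let $\Gamma$ be an internal set of $\tau(\varepsilon)$ indices whose sets $S_\omega$ cover $X_\varepsilon$.

Given a finitely generated model, number its classes $1,\dots,e$ in increasing order. Let $e_0$ be the number of the class of $1/\varepsilon$, and put $\Lambda:=(L/\log k)^{1/e_0}$, which is infinite. By (V2) and saturation, the model embeds in ${}^*\mathbb R$ over $K_0$ so that

$$\log|b|\asymp\Lambda^j\log k\quad\text{for $b$ in the $j$th class}. \tag{2}$$

*Step III: proof of (c) for $\ell=1,2$.* Embed $K\langle z,r\rangle$ as in (2). Then $k\prec r_i$ if $\ell=1$, and $k\log r_i\prec\log z_i$ if $\ell=2$. So for every $a'\in\prod[z_i,z_i\rho_i^{k+1}]$, the tuples $(a',r)$, $(z,r)$ and $(a,r)$ have the same type over $K$. In particular $\Psi(a')\in X_\varepsilon$.

Apply Lemma 2.3, by transfer, to the sets $\Psi^{-1}(S_\omega)$, $\omega\in\Gamma$. For some such $a'$ we obtain

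$$\exists\,\omega\in\Omega:\quad\Psi\Big(\prod[a_i',a_i'\rho_i]\Big)\subset S_\omega .$$

This is a formula over $K$ in $(a',r)$. It therefore holds for $(a,r)$, with a witness in the model $K'$.

*Step IV: proof of (c) for $\ell=3$.* Embed $K$ as in (2) and use the coordinate $\theta=\log\log$. The gaps correspond to the intervals between successive points $\log\log k+j\log\Lambda$, $0\le j\le e+1$. Divide the middle third of the interval of each gap $G$ into $k$ equal intervals $I_{G,1},\dots,I_{G,k}$. Their length $h$ is infinite. If $G(i)$ is the gap of $z_i$, let

$$B_j(D):=\{z':\ \theta(z_i')\in I_{G(i),j}\ \ (i\le d),\quad\theta(z_{i+1}')\ge\theta(z_i')+D\ \ (i<d)\}.$$

Let $D\le\sqrt h$ be positive and infinite. Then $B_j(D)$ is nonempty, and its points have the type of $z$ over $K$.

For each $\omega$, the model $K\langle\omega\rangle$ has at most $m$ new classes, by (V1). Each of them meets at most two of our intervals. So for all but $2m$ indices $j$, all points of $B_j(D)$ have the same type over $K\langle\omega\rangle$. The internal set of indices $j$ for which $B_j(D)$ meets both $\Psi^{-1}(S_\omega)$ and its complement thus has at most $2m$ elements. Since $k>2m|\Gamma|$, there are $j$ and $\omega\in\Gamma$ with $\Psi(B_j(D))\subset S_\omega$.

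By underspill, this also holds for some real $D$. The set $B_j(D)$ is then definable from the endpoints of the intervals $\theta^{-1}(I_{G,j})$, and these endpoints have the type of $a^\pm$ over $K$. The corresponding set defined from $a^\pm$ contains $z$. We conclude as in Step III. □

It remains to replace $x^1$ by a definable function of $z$. The difficulty is that one replacement must serve all indices in $K'$.

Call $(K,\bar x)$ a *bad pair* if $K$ is finitely generated, $\bar x\in X_\varepsilon^q$ is homogeneous over $K$, and no $S_\omega$ contains all the $x^j$. Here $\omega$ ranges over any model containing $K$ and $\bar x$. The *rank* of the pair is $\dim V(K\langle x^1\rangle)/V(K)$, which is at most $n$.

**Lemma 3.3** *Let $(K,\bar x)$ be a bad pair of the greatest possible rank $d$, with scale $z$. Choose a tower*

$$K\langle z\rangle=E_0\subset\dots\subset E_e=K\langle x^1\rangle,\qquad E_j=E_{j-1}\langle y_j\rangle,\quad y_j\notin E_{j-1}.$$

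*For every $j$ and every $E_{j-1}$-definable function $h$, there is $c\in E_{j-1}$ such that*

$$|y_j-c|<|y_j-h(b)|\quad\text{for all tuples $b$ in $K$}. \tag{3}$$

*Proof* We first note a consequence of (3) for the indices $1,\dots,j$. For every formula $\varphi$ over $K$ there is a $K$-definable map $\Psi$ with

$$\varphi(z,y_1,\dots,y_j,b)\iff\varphi(\Psi(z),b)\quad\text{for all $b$ in $K$}. \tag{4}$$

Indeed, the boundary points of the set defined by $\varphi$ in the variable $y_j$ are given by finitely many definable functions of $b$. Combine them into one function $h$ by an extra parameter. By (3), replacing $y_j$ by $c$ does not change the truth value. Continue with $y_{j-1},\dots,y_1$.

Suppose now that $j$ is the first index at which (3) fails. Write $y:=y_j$, $x':=(z,y_1,\dots,y_{j-1})$ and $h(b)=h(x',b)$, with $h$ definable over $K$.

*Step I: an approximation beyond $E_{j-1}$.* Since $V(E_j)=V(E_{j-1})$, for each $c\in E_{j-1}$ there is $c_1\in E_{j-1}$ with $y-c_1\prec y-c$. Call an element *small* if it is $\prec y-c$ for all $c\in E_{j-1}$. This depends only on its type over $E_{j-1}$. An element has the type of $y$ over $E_{j-1}$ exactly when it differs from $y$ by a small element.

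For each $c\in E_{j-1}$ choose $b_c$ in $K$ with $|y-h(x',b_c)|\le|y-c|$. Take an ultrafilter on $E_{j-1}$ containing all sets $\{c:|y-c|\le|y-c_0|\}$. Form the ultrapower of $K\langle\bar x\rangle$, and let $K^\dagger$ be the ultrapower of $K$ inside it. For $b^\dagger:=[b_c]$, the element $y-h(x',b^\dagger)$ is small. By Łoś's theorem:

- $\bar x$ is homogeneous over $K^\dagger$;
- $z$ is free over $K^\dagger$;
- (4), with $j-1$ in place of $j$, holds for all $b$ in $K^\dagger$.

Put $K_2:=K\langle b^\dagger\rangle$. Let $t$ be a scale of $K_2$ over $K$, and put $K_1:=K\langle t\rangle$. Then $V(K_1)=V(K_2)$, and $t$ is free over $E_{j-1}$.

*Step II: use of maximality.* For a variable tuple $\tilde x$, let $\tilde z,\tilde x',\tilde y$ be given by the $K$-definable functions that produce $z,x',y$ from $\bar x$. We claim that the following conditions are inconsistent:

1. $\tilde x$ has the type of $\bar x$ over $K$;
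2. $\tilde x'$ has the type of $x'$ over $K_2$;
3. $\tilde x$ is homogeneous over $K_2$;
4. $|\tilde y-h(\tilde x',b^\dagger)|>\mu\tilde z^\alpha$ whenever $0\le\mu\in K_1$ and $\mu z^\alpha$ is small.

Suppose they hold. By condition 2 we may take $\tilde x'=x'$. By condition 1, the element $\eta:=\tilde y-h(x',b^\dagger)$ is small. By condition 4, it is nonzero and $\nu(\eta)$ lies outside the span of $V(K_2)$ and the $\nu(z_i)$. Hence $(K_2,\tilde x)$ is a bad pair of rank at least $d+1$, which is impossible.

By compactness, finitely many of the conditions are inconsistent. Let $\psi(\tilde x)$, $\varphi(\tilde x',b^\dagger)$ and $H(\tilde x,b^\dagger)$ be the conjunctions of those of kinds 1, 2 and 3, written as formulas over $K$. After enlarging $\varphi$, we need only the largest bound $\mu\tilde z^\alpha$ of kind 4. Thus $b^\dagger$ satisfies the following formula $\chi(b)$ over $K_1$:

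$$\forall\tilde x\ \big[\psi(\tilde x)\wedge\varphi(\tilde x',b)\wedge H(\tilde x,b)\ \Rightarrow\ |\tilde y-h(\tilde x',b)|\le\mu\tilde z^\alpha\big].$$

*Step III: descent to $K_1$.* Take $\Psi$ from (4) for $\varphi$. By (V2) and compactness, $\varphi(\Psi(\cdot),b^\dagger)$ holds on a set $P\ni z$ of positive vectors defined by finitely many inequalities $z^{\alpha'}>\mu'$, with $\alpha'\ne0$ and $0<\mu'\in K_2$. Since $z$ is free over $K_2$, we can replace each $\mu'$ by a larger element of $K_1$ with the same value and keep $z\in P$.

Now $\chi(b)\wedge\forall z'\in P\ \varphi(\Psi(z'),b)$ is a formula over $K_1$ satisfied by $b^\dagger$. It is therefore satisfied by some $b$ in $K_1$. For this $b$, both $\varphi(x',b)$ and $H(\bar x,b)$ hold by Step I. Applying $\chi(b)$ to $\bar x$ shows that $y-h(x',b)$ is small. So $h(x',b)\in E_{j-1}\langle t\rangle$ has the type of $y$ over $E_{j-1}$, contrary to (V3). □

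**Proposition 3.1** *Assume $(H_\ell)$. For every $q$ there are $c>0$ and a finite list $F$ of definable functions of $(\varepsilon,x)$ with the following property for small real $\varepsilon>0$. If each function in $F$ takes pairwise $c$-close values at $x^1,\dots,x^q\in X_\varepsilon$, then one $S_\omega$ contains all these points.*

*Proof* By compactness over $K_0$, it suffices to show that there is no bad pair. Suppose that $(K,\bar x)$ is one of greatest rank. Choose $z$ and $E_j$ as in Lemma 3.3, and $K'$ as in Lemma 3.2.

By (b), the pair $(K',\bar x)$ is also bad and of greatest rank. By (a) and (V3), Lemma 3.3 applies to it with the tower $E_j':=E_j\langle t\rangle$ and the same generators $y_j$. Also by (V3), each $c'\in E'_{j-1}$ admits $c\in E_{j-1}$ with $|y_j-c|\le|y_j-c'|$. So the replacements that lead to (4) can be made over $K$ and still serve all parameters in $K'$.

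We obtain a $K$-definable $\Psi$ with $\Psi(z)\in X_\varepsilon$ and

$$x^1\in S_\omega\iff\Psi(z)\in S_\omega\quad\text{for all $\omega$ in $K'$}.$$

By (c), some such $S_\omega$ contains $x^1$. All $x^j$ have the same type over $K'$, so it contains them all. This is a contradiction. □

**Theorem 3.1** *Under Assumption 2.1, there are $c,C>0$ such that exactly one of the following holds for all small $\varepsilon$ and all large $N$.*

| Case | Number of constraints | Duality gap |
|---|---|---|
| (I) | $\tau(\varepsilon)\le C$ | $\Delta_N=0$ |
| (II) | $c\log L\le\tau(\varepsilon)\le(\log L)^C$ | $\exp(-e^{CN})\le\Delta_N\le\exp(-e^{N^c})$ |
| (III) | $L^c\le\tau(\varepsilon)\le L^C$ | $\exp(-N^C)\le\Delta_N\le\exp(-N^c)$ |
| (IV) | $\varepsilon^{-c}\le\tau(\varepsilon)\le\varepsilon^{-C}$ | $N^{-C}\le\Delta_N\le N^{-c}$ |

*Proof* By (1) it suffices to treat $\tau$. The Lebesgue number of the cover of $X_\varepsilon$ by all $S_\omega$, truncated at 1, is positive and definable. Hence $\tau\le\varepsilon^{-C}$. It remains to prove

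$$(H_1)\Rightarrow\tau\le L^C,\qquad(H_2)\Rightarrow\tau\le(\log L)^C,\qquad(H_3)\Rightarrow\tau\le C. \tag{5}$$

Let $S_\omega^\rho$ consist of the points of $X$ whose open $\rho$-neighborhood in $X$ lies in $S_\omega$. Take $q$ from Lemma 2.2 for this family, and then $F$ and $c$ from Proposition 3.1.

Let $Y_\varepsilon\subset X_\varepsilon$ be $F$-regular. The $q$-tuples in $Y_\varepsilon$ with pairwise $c$-close values form a compact set, and each lies in some relatively open set $S_\omega$. So for a common $\rho>0$, each lies in some $S^\rho_\omega$. By definability we can take $\rho=\varepsilon^C$.

The functions in $F$ are bounded on $Y_\varepsilon$ by $\varepsilon^{-C}$. Hence $Y_\varepsilon$ splits into parts on which their values are pairwise $c$-close. The number of parts is $O(L^{|F|})$, $O((\log L)^{|F|})$ or $O(1)$ for $\ell=1,2,3$ respectively.

Apply Lemma 2.2 to a finite $\rho/2$-net in each part. It follows that $O(1)$ sets $S_\omega$ cover the $\rho/2$-neighborhood of that part in $X$. Lemma 2.4 now gives (5). □

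Together with Proposition 2.1, this yields an existence criterion.

**Corollary 3.1** *Suppose that Assumption 2.1, EMFCQ and the growth condition hold. Then either (SIP) has an augmented Lagrange multiplier, or there is $C$ such that $\Delta_N\ge\exp(-e^{CN})$ for every $N\ge1$. In particular, a multiplier exists if and only if*

$$\liminf_{\varepsilon\to0}\frac{\tau(\varepsilon)}{\log\log(1/\varepsilon)}=0 .$$

*Example 3.1* Minimize $x_0\in[-1,1]$ subject to $G(x,\omega)\le x_0$, where $x,\omega\in[0,1/2]$. In each case below, EMFCQ holds and $v=0$. The number $\tau(\varepsilon)$ counts the sets $\{G(\cdot,\omega)>-\varepsilon\}$ needed to cover $[0,1/2]$.

The function $G=0$ gives (I). If $G=(x-a(\omega))(b(\omega)-x)$ with $a\le b$, each covering set lies between $[a,b]$ and its $\sqrt\varepsilon$-neighborhood. The choices

$$[a,b]=[\omega^2,\omega],\qquad[\omega,2\omega],\qquad[\omega,\omega]$$

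give $\tau=\Theta(\log L)$, $\Theta(L)$ and $\Theta(\varepsilon^{-1/2})$, as one sees by measuring lengths in the coordinates $\log\log(1/x)$, $\log(1/x)$ and $x$. So all four cases occur for polynomial data, and the threshold in Corollary 3.1 is sharp.

## 4 Exact Exponents for Constraints of Finite Rank

**Definition 4.1** The constraint has *finite rank* if there are a continuous definable map $a:X\to\mathbb R^D$ and finitely many definable maps $b_{ij}:\Omega\to\mathbb R^D$ such that

$$g(x,\omega)>0\iff\max_i\min_j\langle b_{ij}(\omega),a(x)\rangle>0 .$$

This holds if $g$ is polynomial in $x$, or in $\omega$, with continuous definable coefficients. It also holds for all continuous semialgebraic data, by the finiteness theorem for open semialgebraic sets [19, Theorem 2.7.2].

In this case $\tau$ equals, up to a bounded factor, the value of a *linear covering problem*. Such a problem consists of definable families of nonempty compact sets $A_\varepsilon\subset\mathbb R^D$ and of sets $B_\varepsilon\subset(\mathbb R^D)^J$. It asks for the least number of sets

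$$\{x:\langle b_j,x\rangle>0,\ j=1,\dots,J\},\qquad b\in B_\varepsilon,$$

that cover $A_\varepsilon$. We again denote this number by $\tau(\varepsilon)$.

We compare it with *polyhedral problems*. Such a problem consists of a polytope $U\subset\mathbb R^d$ with nonempty interior and finitely many nonnegative convex piecewise linear functions $\phi_a(u,w)$ on $\mathbb R^d\times\mathbb R^l$. Its value $T(\delta)$ is the least size of a set $W\subset\mathbb R^l$ such that

$$\min_{w\in W}\min_a\phi_a(u,w)<\delta\quad\text{for all }u\in U.$$

We use Hoffman's bound [20]: the distance to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the constraint violation.

**Lemma 4.1** *Suppose that $T(\delta)<\infty$ for all $\delta>0$. There is a rational $\beta\ge0$ such that, for small $\delta$,*

$$c\,\delta^{-\beta}\le T(\delta)\le C\delta^{-\beta}\log^C(1/\delta).$$

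*At the cost of a constant factor, $W$ can be taken in a bounded set independent of $\delta$.*

*Proof* Write $\min_w\phi_a(u,w)$ as a maximum of affine functions of $u$. Let $\mathcal A$ be the set of all these affine functions, over all $a$. Define

$$\Phi(\delta):=\sup_Q\inf_{a,w}\frac{\operatorname{vol}Q}{\operatorname{vol}\{u\in Q:\phi_a(u,w)<\delta\}},$$

where $Q$ ranges over the full-dimensional polytopes cut from $U$ by at most $2|\mathcal A|$ inequalities. Clearly $1\le\Phi\le CT$. The volume of a polytope with boundedly many facets is a semialgebraic function of its data. Thus $\Phi$ is semialgebraic, and $\Phi(\delta)=\Theta(\delta^{-\beta})$ for a rational $\beta\ge0$.

For the upper bound we use a midpoint argument of the kind familiar from Macbeath regions. Cut $\mathbb R$ at $0$, $\pm\delta/2$ and $\pm(3/2)^j\delta$, $j\ge0$. The preimages under the functions in $\mathcal A$ divide $U$ into $O(\log^C(1/\delta))$ full-dimensional polytopes $Q$, on each of which

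$$|h(u)-h(u')|\le\tfrac12\max\{\delta,|h(u)|\}\qquad(h\in\mathcal A). \tag{6}$$

Fix such a $Q$. Choose $a$ and $w_0$ so that $Q_0:=\{u\in Q:\phi_a(u,w_0)\le\delta\}$ has volume at least $\operatorname{vol}Q/(2\Phi(\delta))$. By John's theorem there are $u_0$ and a centered ellipsoid $\mathcal E$ with $u_0+\mathcal E\subset Q_0\subset u_0+d\mathcal E$.

Let $p\in Q$. Each $h\in\mathcal A$ belonging to $\phi_a$ has $h(u_0)\le\delta$, so (6) gives $h(2p-u_0)\le2\delta$. Hence $\phi_a(2p-u_0,w')\le2\delta$ for some $w'$. By convexity,

$$\phi_a\big(u,\tfrac12(w_0+w')\big)<2\delta\quad\text{for all }u\in p+\tfrac12\mathcal E.$$

Take a maximal disjoint family of sets $p+\frac14\mathcal E$ with $p\in Q$. The sets $p+\frac12\mathcal E$ then cover $Q$. The disjoint sets lie in $Q+\frac14(Q-u_0)$, so there are at most $2(5d)^d\Phi(\delta)$ of them. This bounds $T(2\delta)$ as required.

For the last assertion write $\phi_a=\max_j(h_j(u)+k_j^\top w)$, and let $\kappa:=1+\max_{j,\,u\in U}|h_j(u)|$. Suppose that $\phi_a(u,w)<1$ for some $u\in U$. The system $k_j^\top w'\le\max\{k_j^\top w,-\kappa\}$ is solvable, and its right-hand sides lie in $[-\kappa,\kappa]$. By Hoffman's bound it has a solution of bounded norm. Since $\phi_a\ge0$, this solution satisfies $\phi_a(\cdot,w')\le\phi_a(\cdot,w)$ on $U$. □

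A *monomial* is a function $\pi=\varepsilon^\kappa z^\alpha$ with real exponents. In the coordinates $u=(\log z)/L$ it equals $e^{L\hat\pi(u)}$, where $\hat\pi(u):=\alpha^\top u-\kappa$. A *monomial polyhedron* is a set of positive vectors defined by finitely many inequalities $\pi\le c$ with $c\in(0,1]$. Two positive vectors are *$C$-comparable* if the ratios of their entries lie in $[1/C,C]$. Let $|b|$ be the vector of the numbers $|b_{ji}|$, with zeros replaced by 1.

A *chart* consists of:

- linear coordinates on $\mathbb R^D$, depending definably on $\varepsilon$, with the $b_j$ written in the dual coordinates;
- distinct vectors $\alpha_1,\dots,\alpha_r\in\mathbb R^d$;
- a monomial polyhedron $Z$ and a monomial $\xi$.

We say that $x$ *lies over* $z$ if $|x_i/z^{\alpha_i}-1|\le\xi(z)$ for $i\le r$ and $x_i=0$ for $i>r$. A triple $(z,\eta,b)$ is *robust* if $b\in B_\varepsilon$, $0<\eta\le1$ and

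$$\sum_{i\le r}b_{ji}z^{\alpha_i}\ \ge\ \eta\sum_{i\le r}|b_{ji}|z^{\alpha_i}>0\qquad(j=1,\dots,J). \tag{7}$$

**Lemma 4.2** *Consider a linear covering problem with finite value. There are finitely many charts such that, for small $\varepsilon$, every point of $A_\varepsilon$ lies over a point of $Z$ in some chart. Each chart comes with a constant $C$, finitely many monomial polyhedra $P_a$ in variables $(z,t)$, and vectors of monomials $\pi_a(z,t)$, with the following properties.*

*(i) Over each $z\in Z$ lies a point of $A_\varepsilon$.*

*(ii) If $(z,\eta,b)$ is robust and $z\in Z$, then $(\eta,|b|)$ is $C$-comparable with $\pi_a(z,t)$ for some $a$ and some $t$ with $(z,t)\in P_a$.*

*(iii) The projection of each $P_a$ contains $Z$. For each $(z,t)\in P_a$ there is a robust $(z,\eta,b)$ such that $(\eta,|b|)$ is $C$-comparable with $\pi_a(z,t)$.*

*(iv) One of the inequalities of $Z$ is $\xi\le c_0$, where $c_0$ may be prescribed in terms of $C$, $P_a$ and $\pi_a$. There is $u^*\in\mathbb R^d$ with $\hat\pi(u^*)<0$ for every monomial $\pi$ defining $Z$.*

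*Proof* Let $M\supset K_0$ be a model that is maximal subject to $V(M)=V(K_0)$. The valuation property [21, Sect. 9] says that an element $y$ can enlarge $V(M)$ only if $\nu(y-c)\notin V(M)$ for some $c\in M$. Hence adjoining a missing pseudolimit would not enlarge $V(M)$, and so $M$ is spherically complete. Every finite-dimensional $M$-subspace of an extension therefore has a separated basis [14]. As all our residue fields are $\mathbb R$, the values of such a basis are distinct modulo $V(M)$.

Let $x\in A_\varepsilon$ be a point in an extension of $M$, and let $z$ be a scale of $M\langle x\rangle$ over $M$. Take a separated basis of the span of the coordinates of $x$. After a linear change over $M$, we have $x_i\sim z^{\alpha_i}$ with distinct $\alpha_i$ for $i\le r$, and $x_i=0$ for $i>r$. Choose a monomial $\xi$ such that $\xi(z)$ is infinitesimal and $x$ lies over $z$.

Consider any robust triple $(z',\eta,b)$ in which $z'$ has the type of $z$ over $M$. Extend $z'$ to a positive tuple $(z',t)$ whose values form a basis of $V(M\langle z',\eta,b\rangle)/V(M)$. Then $(\eta,|b|)$ is $C$-comparable with a vector of monomials $\pi(z',t)$, for some real $C$. By (V2) and compactness, the existence of a robust triple with this property holds on a monomial polyhedron $P\ni(z',t)$.

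By compactness again, finitely many of the resulting pairs $(P_a,\pi_a)$ account for all robust triples whose first component lies in some monomial polyhedron $Z\ni z$. Shrink $Z$ so that (i) and (iii) hold and $\xi\le c_0$ on $Z$. By (V2), we can do this using only monomials that are infinitesimal at $z$. The strict linear inequalities in (iv) are then solvable in an ordered real vector space, with $\nu(1/\varepsilon)$ as unit. By Fourier–Motzkin elimination they are solvable in $\mathbb R$.

Thus every point of $A_\varepsilon$ in every extension of $M$ lies in a chart. By compactness, finitely many charts suffice. The resulting assertions are first-order in $\varepsilon$ and the coordinate matrices. These matrices can therefore be chosen over $K_0$, and the assertions then hold for all small real $\varepsilon$. □

**Proposition 4.1** *If a linear covering problem satisfies $\tau(\varepsilon)\le L^C$ for small $\varepsilon$, then there is a rational $\beta\ge0$ such that*

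$$c\,(L/\log L)^\beta\le\tau(\varepsilon)\le CL^\beta(\log L)^C. \tag{8}$$

*More precisely, there are finitely many polyhedral problems, with values $T_i$, such that*

$$\max_iT_i(C\log L/L)\ \le\ \tau(\varepsilon)\ \le\ C\sum_iT_i(1/L). \tag{9}$$

*Proof* Given a chart and $R>\|u^*\|_\infty$, let $U$ be the set of $u\in[-R,R]^d$ with $\hat\pi(u)\le0$ for all monomials of $Z$. Put

$$\phi_a(u,w):=\min_s\max\Big\{\|\hat\pi_a(u,s)-(0,w)\|_\infty,\ \max_\pi\hat\pi(u,s)\Big\},$$

where $\pi$ runs over the monomials defining $P_a$. Let $T$ be the value of this polyhedral problem.

*Step I: the lower bound.* Fix an optimal cover $\mathcal B\subset B_\varepsilon$, and let $W:=\{(\log|b|)/L:b\in\mathcal B\}$.

Choose $k\in\mathbb R^d$ so that the numbers $k^\top\alpha_i$ are distinct. Consider the functions $p(s)=\sum c_is^{k^\top\alpha_i}$ on $[1,2]$ with $\sum|c_i|=1$. The minimum of $\max_I|p|$, over all such $p$ and all intervals $I$ of length $h$, is positive and definable in $h$. So it is at least $h^C$ for small $h$. The set $\{|p|<\eta\}$ has boundedly many components, and hence has measure $O(\eta^{1/C})$. Take $\eta:=L^{-C_1}$, with $C_1$ so large that $J\tau$ such sets cannot cover $[1,2]$.

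Given $u\in U$, put $\vartheta:=C_2\log L/L$ and

$$z_i(s):=s^{k_i}\exp\big(L((1-\vartheta)u_i+\vartheta u_i^*)\big),\qquad s\in[1,2].$$

For large $C_2$, property (iv) gives $z(s)\in Z$ and $\xi(z(s))<\eta$. By the choice of $\eta$, some $z=z(s)$ satisfies

$$\Big|\sum_{i\le r}b_{ji}z^{\alpha_i}\Big|\ge\eta\sum_{i\le r}|b_{ji}|z^{\alpha_i}\qquad(b\in\mathcal B,\ j\le J).$$

By (i), a point of $A_\varepsilon$ lies over $z$, and some $b\in\mathcal B$ covers it. Since $\xi(z)<\eta$, the triple $(z,\eta,b)$ is robust. By (ii),

$$\phi_a\big(u,(\log|b|)/L\big)=O(\log L/L)$$

for some $a$, uniformly in $u$. Thus $T(C\log L/L)\le\tau$. In particular, $T$ is finite.

*Step II: the upper bound.* Let $W$ solve the polyhedral problem for $\delta=1/L$, with $|W|\le CT(1/L)$ and $W$ bounded as in Lemma 4.1. Let $x$ lie over $z\in Z$, and suppose that $u:=(\log z)/L\in[-R,R]^d$. Then $u\in U$, so $\phi_a(u,w)<1/L$ for some $a$ and some $w\in W$.

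For the minimizing $s$, the point $(z,e^{Ls})$ violates the inequalities of $P_a$ by at most a bounded factor. The fiber of $P_a$ over $z$ is nonempty by (iii). By Hoffman's bound in logarithmic coordinates, it contains a point $t$ within a bounded factor of $e^{Ls}$. So (iii) yields a robust $(z,\eta,b)$ such that $\eta\ge\eta_0$ and $|b|$ is $C_3$-comparable with $e^{Lw}$. The positive constants $\eta_0$ and $C_3$ depend only on $C$, $P_a$ and $\pi_a$. We prescribe $c_0:=\eta_0/6$ in (iv).

For each $w\in W$, consider all $b\in B_\varepsilon$ for which $|b|$ is $C_3$-comparable with $e^{Lw}$. Choose $O(1)$ representatives among them, so that each $b$ has a representative $b'$ with the same signs and with entries differing by a relative error of at most $c_0$. For $x$ and $b$ as above, (7) gives

$$\langle b_j',x\rangle\ge(\eta_0-3c_0)\sum_{i\le r}|b_{ji}|z^{\alpha_i}\ge\varepsilon^{C}.$$

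The entries of $b'$ and of the coordinate change are at most $\varepsilon^{-C}$ in absolute value. Hence the $O(T(1/L))$ representatives cover an $\varepsilon^{C'}$-neighborhood of all such points $x$.

In each chart choose $z=z(x)$ definably. Let $F$ list the coordinates of these maps and their reciprocals, extended by zero. On any $F$-regular family they are bounded by $\varepsilon^{-R}$ for some $R$. By Lemma 2.4, finitely many pairs of a chart and a number $R$ suffice to cover $A_\varepsilon$. This proves (9).

Finally, (8) follows from Lemma 4.1, with $\beta$ the largest exponent of the $T_i$. □

**Theorem 4.1** *Suppose that Assumption 2.1 holds and that the constraint has finite rank.*

*(i) In case (III) there is a rational $\beta>0$ such that*

$$\tau(\varepsilon)=L^\beta(\log L)^{O(1)},\qquad\Delta_N=\exp\big(-N^{1/\beta+o(1)}\big).$$

*(ii) In case (II) there is a rational $\gamma\ge1$ such that*

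$$\tau(\varepsilon)=(\log L)^\gamma(\log\log L)^{O(1)},\qquad\Delta_N=\exp\big(-\exp(N^{1/\gamma+o(1)})\big).$$

*Proof* Proposition 4.1 applies in both cases. In case (III), the exponent in (8) must be positive.

In case (II) it is zero, so Lemma 4.1 gives $T_i(\delta)\le\log^C(1/\delta)$ for every $i$. The condition $\phi_a(u,w)<\delta$ is a system of strict affine inequalities in $u$. Hence $T_i$ is itself, up to a bounded factor, the value of a linear covering problem on $U\times\{1\}$ with parameter $\delta$. Applying (8) to that problem gives

$$T_i(\delta)=\log^{\gamma_i}(1/\delta)\,(\log\log(1/\delta))^{O(1)},\qquad\gamma_i\in\mathbb Q.$$

Substitute this into (9) and put $\gamma:=\max\gamma_i$. The bound $\tau\ge c\log L$ forces $\gamma\ge1$. The formulas for $\Delta_N$ follow from (1). □

*Example 4.1* Every positive rational $\beta=p/q$ occurs for semialgebraic data. For $x\in[0,1/2]^q$ and $\omega\in[0,1]$, put $x_{q+1}:=1/2$ and

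$$G(x,\omega):=\max_{j\le q}\,(x_j-\omega x_{j+1})(\omega-x_j).$$

Use $p$ independent blocks $(x^{(i)},\omega_i)$. Let $g:=\min_iG(x^{(i)},\omega_i)$, and let $-f$ be the smallest of the $pq$ coordinates. Then $v=0$ and $X_\varepsilon=[\varepsilon,1/2]^{pq}$.

In one block write $u_j=\log_2(1/x_j)$, $w=\log_2(1/\omega)$ and $\Lambda=\log_2(1/\varepsilon)$. Then $G>0$ means that

$$u_j-u_{j+1}<w<u_j\quad\text{for some }j.$$

Since $\prod_ju_j/u_{j+1}=u_1\le\Lambda$, some $j$ has $u_{j+1}\ge\Lambda^{-1/q}u_j$. A geometric progression of values $w$ from $1/2$ to $\Lambda$, with ratio $1+\Lambda^{-1/q}$, therefore suffices. This gives $\tau=O(\Lambda^{p/q}\log^p\Lambda)$.

Conversely, in each block choose the $u_j$ independently and uniformly in $[\frac12\Lambda^{(q+1-j)/q},\Lambda^{(q+1-j)/q}]$. A fixed index cuts off the resulting point with probability at most $(2q)^p\Lambda^{-p/q}$. Hence $\tau\ge(2q)^{-p}\Lambda^{p/q}$, and $\beta=p/q$.

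## 5 Conclusions

Under Assumption 2.1, and in particular for analytic data on compact boxes, the duality gap of multipliers with $N$ atoms has one of four orders of decay. Under EMFCQ and the growth condition, decay faster than every bound $\exp(-e^{CN})$ forces an augmented Lagrange multiplier to exist. For constraints of finite rank, the two intermediate orders are governed by polyhedral problems and have rational exponents.

These results concern the best choice of indices, and they do not show that a particular exchange method attains the rates. We have not determined an exact exponent in case (IV). Whether Theorem 4.1 holds for all analytic constraints, without the finite rank assumption, is left open.
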